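# On the Necessity of Coset Codes for Multiple Descriptions of Latin Sources at Low Distortion

Claude

*Autonomous unpublished manuscript*

## Abstract

Coset codes are known to outperform single-letter unstructured schemes for multiple descriptions (MD) source coding. We ask whether every optimal code must be algebraic, and which algebraic structures can occur. We study an $l$-descriptions problem that generalizes an example of Shirani and Pradhan. The source consists of independent uniform $q$-ary components together with arbitrary Latin functions of them, and the distortion is Hamming. We consider one rate-distortion vector, in which each description has the point-to-point rate $R(\delta)$ of a single component and the joint decoders have no excess rate.

For $0<\delta\le 1/25$, and for all $q$ and $l$, we prove that this vector is achievable if and only if the functions are simultaneously sums in abelian groups. For such sources and every $0<\delta<1-1/q$, any sequence of codes achieving the vector is, up to vanishing error, a union of $e^{o(n)}$ coset codes. For three descriptions and any $\delta$ in this larger range, we show that the Latin square must come from a nilpotent loop. Non-abelian groups and a non-associative loop do occur at certain large distortions, so the first result needs a restriction on $\delta$.

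## 1 Introduction

In the multiple descriptions (MD) problem, one encoder produces $l$ descriptions of a memoryless source, and each decoder sees a subset of them. The classical inner bounds to the rate-distortion (RD) region use independently drawn codewords. They include the bounds of El Gamal and Cover [2] and of Zhang and Berger [3], and combinatorial message sharing [4]. Shirani and Pradhan [1] extended these to the Sperner Set Coding (SSC) scheme, and then showed that linear codes do better still. In their basic example, three descriptions carry quantizations of two independent binary sources and of their sum, and any two descriptions recover both quantizations. As in the problem of Körner and Marton [5], the gain arises because the codebook is closed under addition.

Two questions remain after [1]. The first is whether algebraic structure is actually necessary. The converse arguments of [1] exclude one single-letter region. They do not exclude its multi-letter extensions, or codes of some other kind. The distinction matters: Brolin, Chen and Liu [7] showed that a two-letter extension already improves on the Zhang–Berger region.

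The second question is whether sums are special. The structured layers of [1] are meant to carry information that is common to the decoders through bivariate and multivariate functions, but the only functions used are sums over finite fields. Quasi linear codes [6], abelian group codes [8], [9] and codes over non-abelian groups [10] have all been studied. Moreover, the distortion calculation in the basic example is valid for any Latin square in place of the sum.

We answer both questions for the extension of this example to any alphabet, any number of descriptions and any collection of Latin functions, the second one at low distortion. The independent components are uniform and the distortion is Hamming. The RD vector in question, $\mathsf P(\delta)$, is defined in Section 3. The converse statements apply to all block codes.

1. For $0<\delta\le1/25$, the vector is achievable exactly when all the functions are sums with respect to one assignment of abelian group structures to the alphabets (Theorem 1).
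2. For such functions and every $0<\delta<1-1/q$, any sequence of codes achieving the vector essentially selects one of $e^{o(n)}$ coset codes and sends its codewords (Theorem 2). This includes the binary example of [1].
3. With three descriptions and $0<\delta<1-1/q$, only nilpotent loops are possible, and their class is bounded in terms of $\delta q/(q-1)$ (Theorem 3). Groups of every nilpotency class, and a non-associative loop, occur for suitable $q$ and $\delta$ (Theorem 4).

The main difficulty is that a Latin function satisfies no identities, and an optimal code is closed under it only up to $o(n)$ nats. Sumset inequalities are therefore not available at the outset. We instead use the fact that an optimal quantizer corrects sparse random erasures, while its letters look uniform under somewhat denser erasures. Resampling a codeword on one random set and erasing it on another then forces the associative and commutative laws on the alphabet. Once the group is known, the polynomial Freiman–Ruzsa theorem [18] identifies the code.

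Section 2 fixes the notation. Section 3 states the problem and reviews related work. Section 4 classifies the sources, and Section 5 describes the optimal codes. Section 6 treats large distortions, and Section 7 concludes.

## 2 Definitions and Notation

Logarithms are natural, and $Q$ is an alphabet of size $q\ge2$. For $A\in Q^n$, we write $A[t]$ for its $t$th letter and $A[\mathsf S]$ for its restriction to $\mathsf S\subset[1,n]$. A subscript that is a set denotes a tuple, as in $A_{\mathsf J}=(A_j)_{j\in\mathsf J}$. Functions on $Q$ act on vectors letter by letter. The unnormalized Hamming distance is $d$. By Fano's inequality, $E\,d(A,B)=o(n)$ implies $H(A|B)=o(n)$.

A set is *$p$-random* if it contains each position independently with probability $p$. An entropy involving random sets is computed for fixed sets and then averaged over them.

Throughout, $0<\delta<1-1/q$, and
$$\epsilon=\frac{\delta q}{q-1},\qquad \theta=1-\epsilon,\qquad \beta=\epsilon\ln\frac e\epsilon<1 .$$
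The channel $T$ keeps its input with probability $\theta$ and otherwise replaces it by a uniform letter. Its error probability is $\delta$, and its conditional entropy is $h=h_b(\delta)+\delta\ln(q-1)$. The RD function of a uniform source at distortion $\delta$ is $R=\ln q-h$.

**Definition 1.** A function $f:Q^{\mathsf J}\to Q$ is *Latin* if it is a bijection in each argument when the others are fixed. For $|\mathsf J|=2$ it is a *Latin square*.

A *loop* is a Latin square $(x,y)\mapsto xy$ with an identity element $1$. Its divisions are defined by $(x/y)y=x=y(y\backslash x)$. Every Latin square becomes a loop after its three alphabets are relabeled separately. The *center* of a loop consists of the elements that commute and associate with all elements. It is a normal subloop [21]. Put $\zeta_0=\{1\}$, and let $\zeta_{r+1}$ be the preimage of the center of $Q/\zeta_r$. The loop is *nilpotent of class at most $c$* if $\zeta_c=Q$.

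## 3 Preliminaries

### 3.1 Problem Statement

**Definition 2.** A *Latin source* is a memoryless source $(X_1,\dots,X_l)$ of the following form. For some $k<l$, the components $X_1,\dots,X_k$ are independent and uniform on $Q$. For $i>k$,
$$X_i=f_i(X_{\mathsf J_i}),\qquad \mathsf J_i\subset[1,k],\quad |\mathsf J_i|\ge2,$$
where $f_i$ is Latin. The sets $\mathsf J_i$, $i>k$, cover $[1,k]$. The set $\mathsf N_i=\mathsf J_i\cup\{i\}$ is called a *circuit*.

In a circuit, any set of all but one of the coordinates can be chosen freely and determines the remaining one. For $j\le k$ we put $\mathsf J_j=\{j\}$. From now on $X_i$ denotes a block of length $n$. The encoder maps the source to descriptions $M_1,\dots,M_l$, and decoder $\mathsf N$ receives $M_{\mathsf N}$.

**Definition 3.** A sequence of codes *achieves $\mathsf P(\delta)$* if the following hold.

1. Each $M_i$ takes at most $e^{nR+o(n)}$ values.
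2. Each decoder $\{i\}$ outputs $\hat X_i$ with $E\,d(X_i,\hat X_i)\le n\delta_i+o(n)$, where $\delta_i=(1-\theta^{|\mathsf J_i|})(1-1/q)$.
3. For $i>k$ and $j\in\mathsf J_i$, decoder $\mathsf N_i\setminus\{j\}$ reconstructs $X_{\mathsf J_i}$ with total expected Hamming distance at most $|\mathsf J_i|n\delta+o(n)$.

For $j\le k$ we have $\delta_j=\delta$. For $i>k$, $\delta_i$ is the distortion obtained by applying $f_i$ to optimal quantizations of its arguments. The decoders in condition 3 have no excess rate. At $\delta=0$, every Latin source meets all three conditions with $M_i=X_i$.

**Example 1.** Take $q=2$, $k=2$, $l=3$ and $X_3=X_1+X_2$. Then $\delta_3=2\delta(1-\delta)$, and we obtain Example 4 of [1]. The constraint imposed there at decoder $\{1,2\}$ follows from condition 2.

**Example 2.** A uniform codeword of any maximum distance separable code of length $l$ and size $q^k$, with $2\le k<l$, is a Latin source. The code need not be linear.

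### 3.2 Prior Works

For Example 1, it is shown in [1] that linear codes achieve $\mathsf P(\delta)$ and that the SSC scheme does not. Our achievability scheme is theirs, with abelian group codes of the kind studied in [8], [9]. Lemma 4(a) below is a block version of a step in their single-letter converse.

Forney [11] found limitations of codes that are assumed to be subgroups of a power of a non-abelian group. The classical fact that a commutator is supported on the intersection of two supports is the model for our Lemma 5. Matúš [12] and Yashfe [13] derive groups from exact and approximate entropy constraints on larger configurations. For a single Latin square those constraints imply nothing, and here the additional information comes from the distortion criterion. We use conditional copies as in Zhang and Yeung [14], and the identities we obtain are versions of the Reidemeister and Thomsen conditions for Latin squares. Abelian and nilpotent groups play similar roles in the Elekes–Szabó theory of algebraic varieties [15]. Our comparisons with erasure channels follow the method of [19], [20].

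We use the following two results.

**Fact 1 (Marton [16]).** Let $P'$ be a product distribution on $Q^n$. Any distribution $P$ on $Q^n$ can be coupled with $P'$ so that the expected Hamming distance is at most $\sqrt{nD(P\|P')/2}$.

**Fact 2.** For each finite abelian group $G$ there is a constant $c_G$ with the following property. Let $\mathsf A,\mathsf B,\mathsf C\subset G^n$ each have size at most $L$, and let $\Lambda\ge2$. If $a+b=c$ has at least $L^2/\Lambda$ solutions in $\mathsf A\times\mathsf B\times\mathsf C$, then some coset of a subgroup of size at most $L$ contains at least $L/\Lambda^{c_G}$ elements of $\mathsf A$.

Indeed, the Balog–Szemerédi–Gowers theorem and the Plünnecke–Ruzsa inequality [17] give $\mathsf A'\subset\mathsf A$ with $|\mathsf A'|\ge L/\Lambda^{O(1)}$ and $|\mathsf A'+\mathsf A'|\le K|\mathsf A'|$, where $K=\Lambda^{O(1)}$. By the theorem of Gowers, Green, Manners and Tao [18, Theorem 1.1], $\mathsf A'$ is covered by $(2K)^{O(|G|^3)}$ cosets of a subgroup of size at most $|\mathsf A'|$.

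## 4 Necessity of Additive Sources

### 4.1 Main Results

**Definition 4.** A Latin source is *additive* if there are abelian group structures $G_1,\dots,G_l$ on $Q$ and isomorphisms $\alpha_{ij}:G_j\to G_i$ such that
$$f_i(x_{\mathsf J_i})=\sum_{j\in\mathsf J_i}\alpha_{ij}(x_j)\qquad\text{for all } i>k.$$

**Theorem 1.** *(a) For an additive source, $\mathsf P(\delta)$ is achievable for every $0<\delta<1-1/q$. The code can be chosen so that, whenever $X_{\mathsf N}$ determines $X_i$, decoder $\mathsf N$ reconstructs $X_i$ with distortion $\delta_i$.*

*(b) Let $0<\delta\le1/25$, or more generally let $\beta^2<\epsilon$. If $\mathsf P(\delta)$ is achievable for a Latin source, then the source is additive.*

**Remark 1.** The RD region is closed. Hence, for a non-additive source and such a $\delta$, a whole neighborhood of $\mathsf P(\delta)$ is not achievable.

**Remark 2.** The same group $G_j$ must serve every function in which $X_j$ appears. For instance, take $q=4$, let $X_4=X_1+X_2$ in $\mathbb Z_4$, and let $X_5=X_1+X_3$ in $\mathbb Z_2^2$. For $\delta\le 1/25$, either function can be served alone, but the two cannot be served together.

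**Corollary 1.** *Let $0<\delta\le1/25$, $k=2$ and $l\ge3$. Let $q_*$ be the smallest of the prime powers in the prime factorization of $q$. There are mutually orthogonal Latin squares $f_3,\dots,f_l$ for which $\mathsf P(\delta)$ is achievable if and only if $l\le q_*+1$.*

*Proof.* If the source is additive, then restriction to the Sylow subgroups of order $q_*$ gives $l-2$ mutually orthogonal Latin squares of order $q_*$. There can be at most $q_*-1$ of these. Conversely, let $Q$ be the product of the fields whose orders are the prime powers in $q$. Take $f_i=x_1+c_ix_2$, where the $c_i$ and their pairwise differences are units. ∎

This is MacNeish's bound, which is false for orthogonal Latin squares in general [25]. For $q=10$ and $l=4$, orthogonal squares exist and give a lossless code, but no orthogonal pair works at any $\delta\in(0,1/25]$.

Both parts of Theorem 1 use the following lemma. The proofs of Lemmas 1–4 are in Appendix A.

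**Lemma 1.** *Let $\mathsf J\subset[1,k]$, and let $B_j$, $j\in\mathsf J$, be functions of a random variable $Y$. Suppose that*
$$\sum_{j\in\mathsf J}E\,d(X_j,B_j)\le|\mathsf J|n\delta+o(n),\qquad H(X_{\mathsf J}|Y)\ge|\mathsf J|nh-o(n).$$
*Then $X_{\mathsf J}$ can be coupled, at expected distance $o(n)$, with a tuple that given $Y$ is the output of the memoryless channel $T$ with input $B_{\mathsf J}$. If $\mathsf J=\mathsf J_i$ with $i>k$, then every function $\hat X$ of $Y$ satisfies*
$$E\,d(X_i,\hat X)=n\delta_i+\theta^{|\mathsf J_i|}E\,d(f_i(B_{\mathsf J_i}),\hat X)+o(n).\tag{1}$$

### 4.2 Achievability Using Group Codes

When $Q$ is an abelian group $G$, the channel $T$ adds an i.i.d. noise vector $Z$ of entropy $nh$. Call a sequence of subgroups $K\le G^n$ *matched* if
$$\ln|G^n/K|\le nh+o(n),\qquad H(Z\,|\,Z\bmod K)=o(n).$$

**Lemma 2.** *Matched subgroups satisfy $\ln|K|=nR+o(n)$ and $E\min_{a\in K}d(X_1,a)\le n\delta+o(n)$.*

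**Lemma 3.** *Given abelian groups $G_1,\dots,G_l$ of order $q$, there is a sequence of integer matrices $\mathbf H$ such that all the kernels $K_i=\{x\in G_i^n:\mathbf Hx=0\}$ are matched.*

*Proof of Theorem 1(a).*

**Codebook Generation:** Take the subgroups $K_i$ of Lemma 3. Homomorphisms commute with integer matrices, so $\alpha_{ij}(K_j)=K_i$.

**Encoding:** For $j\le k$, let $A_j$ be a word of $K_j$ nearest to $X_j$. For $i>k$, let $A_i=f_i(A_{\mathsf J_i})$, which lies in $K_i$. Description $i$ is the index of $A_i$ in $K_i$.

**Decoding:** Decoder $\{i\}$ outputs $A_i$. Its distortion is at most $\delta_i+o(1)$, by Lemma 2 and by (1) with $Y=A_{\mathsf J_i}$. If $X_i$ is a function of $X_{\mathsf N}$, then the same function computes $A_i$ from $A_{\mathsf N}$. This gives the remaining constraints. ∎

### 4.3 Properties of Optimal Codes

Now fix any sequence of codes achieving $\mathsf P(\delta)$ for any Latin source. Define
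$$A_j=\hat X_j\quad(j\le k),\qquad A_i=f_i(A_{\mathsf J_i})\quad(i>k).\tag{2}$$

**Lemma 4.**

*(a) $E\,d(\hat X_i,A_i)=o(n)$ for every $i$.*

*(b) $H(A_{\mathsf J})=|\mathsf J|nR+o(n)$ for every proper subset $\mathsf J$ of a circuit.*

*(c) If $i$ and $j$ lie in one circuit, then $H(A_i[\mathsf S])=H(A_j[\mathsf S])+o(n)$ uniformly in $\mathsf S$.*

*(d) If $\mathsf S$ is $p$-random with $p\le\epsilon$, then $H(A_i\,|\,A_i[\mathsf S^c])=o(n)$.*

*(e) If $\mathsf S$ is $\beta$-random, then $H(A_i[\mathsf S^c])=(1-\beta)n\ln q-o(n)$.*

We use (e) in two forms. Let $A$ have the law of some $A_i$, and suppose that $I(A;Y)=o(n)$. Let $\mathsf S$ be $p$-random with $p>\beta$, independent of $(A,Y)$. Its *thinning* $\mathsf S_0$ is obtained by deleting each element independently with probability $\beta/p$. Then $\mathsf S_0$ is $(p-\beta)$-random and $\mathsf S\setminus\mathsf S_0$ is $\beta$-random. Applying (e) to $\mathsf S\setminus\mathsf S_0$ and using $H(A[\mathsf S^c])\le(1-p)n\ln q$, we get
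$$H(A[\mathsf S_0]\,|\,A[\mathsf S^c],Y)\ge(p-\beta)n\ln q-o(n).\tag{3}$$
Taking $p=1$ and using subadditivity gives
$$\sum_t\big(\ln q-H(A[t]\,|\,Y)\big)=o(n).\tag{4}$$

### 4.4 From Entropy Constraints to Identities

A *frame at $i$* consists of a circuit $\mathsf N\ni i$ and an ordered pair $(j,j')$ of distinct elements of $\mathsf N\setminus\{i\}$. Fix letters $w$ at the coordinates in $\mathsf N\setminus\{i,j,j'\}$. Write $x\circ_wv$ for the value of coordinate $j'$ when coordinates $i$ and $j$ equal $x$ and $v$. Each $\circ_w$ is a Latin square.

Take two frames at $i$, possibly equal, with operations $\circ_w$ and $\star_{\tilde w}$. Let $\pi$ be any function on $Q$.

**Definition 5.** A pair $(x,x')\in Q^2$ is *$\pi$-tame for $(\circ,\star)$* if, for all values of the other letters, the equations
$$x\circ_wv=y\circ_wu,\qquad x'\circ_wv=y'\circ_wu,\qquad x\star_{\tilde w}\tilde v=y\star_{\tilde w}\tilde u$$
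imply $\pi(x'\star_{\tilde w}\tilde v)=\pi(y'\star_{\tilde w}\tilde u)$.

The following construction produces tame pairs.

- Let $A=A_i$. Given $A$, draw $O=(V,W)$ from the conditional law of $(A_j,A_{\mathsf N\setminus\{i,j,j'\}})$ in the first frame.
- Draw $\tilde O=(\tilde V,\tilde W)$ in the same way for the second frame, conditionally independently of $O$ given $A$.
- Let $\mathsf S$ be an independent $p$-random set. Let $A'$ be a conditionally independent copy of $A$ given $(O,\tilde O,A[\mathsf S^c])$.

Put
$$C=A\circ_WV,\quad C'=A'\circ_WV,\quad \tilde C=A\star_{\tilde W}\tilde V,\quad \tilde C'=A'\star_{\tilde W}\tilde V.$$
For each fixed $\mathsf S$, the tuples $(A',O,\tilde O)$ and $(A,O,\tilde O)$ have the same law. Each primed vector agrees with its unprimed version outside $\mathsf S$. The construction is symmetric in the two frames. By conditional independence and Lemma 4(b),
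$$I(A;O,\tilde O)\le I(A;O)+I(A;\tilde O)=o(n).\tag{5}$$

**Lemma 5.** *Let $\beta<p'\le1$, and suppose that $H(\pi(\tilde C)\,|\,\tilde C[\mathsf E^c])=o(n)$ for a $pp'$-random set $\mathsf E$. Then the expected number of positions $t$ at which $(A[t],A'[t])$ is not $\pi$-tame for $(\circ,\star)$ is $o(n)$.*

*Proof.* Let $\Gamma=(C,C',\tilde C,W,\tilde W)$. From $\Gamma[t]$ and $A[t]$ one can solve successively for $V[t]$, $A'[t]$ and $\tilde V[t]$. Hence
$$\tilde C'[t]=\Phi(\Gamma[t],A[t])$$
for a fixed function $\Phi$. The idea is that $\pi(\tilde C'[t])$ can be found by erasure decoding while $A[t]$ is still completely unknown. So $\pi\Phi$ cannot depend on its second argument.

**Step 1:** We show that $I(A;\Gamma)=o(n)$. Let $s$ be the number of vectors in $(O,\tilde O)$, and let $\mu=H(A\,|\,A[\mathsf S^c])$. Lemma 4(b) gives $H(O,\tilde O|A)=snR+o(n)$. By (5),
$$H(A'|A,O,\tilde O)=H(A\,|\,A[\mathsf S^c],O,\tilde O)\ge\mu-o(n).$$
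Therefore
$$H(A,A',O,\tilde O)\ge(s+1)nR+\mu-o(n).\tag{6}$$
By Lemma 4(c), $H(C'|C)\le H(C'\,|\,C'[\mathsf S^c])=\mu+o(n)$. Apart from $C'$, the tuple $\Gamma$ contains $s$ vectors, so $H(\Gamma)\le snR+\mu+o(n)$. Since $(\Gamma,A)$ determines the tuple in (6), we obtain $H(A|\Gamma)\ge nR-o(n)$.

**Step 2:** Call a value $\gamma$ *bad* if $y\mapsto\pi\Phi(\gamma,y)$ is not constant. We show that $\Gamma[t]$ is bad at $o(n)$ positions on average.

Let $\mathsf S'$ be a new independent $p'$-random set, with thinning $\mathsf S'_0$. The pair $(\Gamma,A[\mathsf S'^c])$ determines $\tilde C'$ outside $\mathsf S$, where it equals $\tilde C$. It also determines $\tilde C'$ outside $\mathsf S'$, through $\Phi$. The set $\mathsf S\cap\mathsf S'$ is $pp'$-random, and for fixed sets $\tilde C'$ has the law of $\tilde C$. The hypothesis therefore gives
$$H(\pi(\tilde C')\,|\,\Gamma,A[\mathsf S'^c])=o(n).$$
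Combining this with (3) and Step 1,
$$H(A[\mathsf S'_0]\,|\,\Gamma,\pi(\tilde C'))\ge(p'-\beta)n\ln q-o(n).$$
If $\Gamma[t]$ is bad, then $\pi(\tilde C'[t])$ excludes at least one value of $A[t]$. So the left side is at most
$$(p'-\beta)\Big(n\ln q-\ln\tfrac q{q-1}\sum_tP(\Gamma[t]\text{ is bad})\Big).$$
This proves the claim.

**Step 3:** Since $H(A,A')\le nR+\mu+o(n)$, inequality (6) gives $H(O,\tilde O|A,A')\ge snR-o(n)$. List the vectors of $(O,\tilde O)$ as $Y_1,\dots,Y_s$. The chain rule shows that $I(Y_r;A,A',Y_1,\dots,Y_{r-1})=o(n)$ for every $r$.

Apply (4) to each $Y_r$, and then Pinsker's inequality. For a uniformly chosen position $t$, the tuple $(O[t],\tilde O[t])$ is uniform on $Q^s$ and independent of $(A[t],A'[t])$, up to total variation $o(1)$.

If $(x,x')$ is not tame, then some choice of $(v,w,\tilde v,\tilde w)$ makes $(x\circ_wv,\ x'\circ_wv,\ x\star_{\tilde w}\tilde v,\ w,\tilde w)$ bad. Hence
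$$P(\Gamma[t]\text{ is bad})\ge q^{-s}P\big((A[t],A'[t])\text{ is not tame}\big)-o(1).$$
Step 2 completes the proof. ∎

*Proof of Theorem 1(b).* If $\delta\le1/25$, then $\epsilon\le0.08$. The function $\epsilon\ln^2(e/\epsilon)$ increases on this range and is below $0.995$ at $0.08$. So $\beta^2<\epsilon$.

**Step 1:** We show that every pair is tame when $\pi$ is the identity. Take $p=p'=\sqrt\epsilon>\beta$. By Lemma 4(d), Lemma 5 applies to any two frames at any index. By (3) and (5),
$$H(A'[\mathsf S_0]\,|\,A)\ge H(A[\mathsf S_0]\,|\,A[\mathsf S^c],O,\tilde O)\ge(p-\beta)n\ln q-o(n).$$
Together with (4), this shows that $(A[t],A'[t])$ is asymptotically uniform on $Q^2$, on average over $t\in\mathsf S_0$. Each pair thus occurs at no fewer than $(p-\beta)n/q^2-o(n)$ positions on average. By Lemma 5, each pair is tame.

**Step 2:** We construct a group at each index $i$. For a frame at $i$ and a value $w$, let $\tau_v(x)=x\circ_wv$ and
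$$\mathcal P=\{\tau_u^{-1}\tau_v:u,v\in Q\}.$$
This set of permutations is transitive, even when $u$ is fixed. Let $\tilde{\mathcal P}$ be any set of this form at $i$, possibly $\mathcal P$ itself. Step 1 says that if $g\in\mathcal P$ and $\tilde g\in\tilde{\mathcal P}$ agree at one point, then they are equal.

It follows that all these sets coincide with a single sharply transitive set $\mathcal P_i$. Fix $u_0$. Then $v\mapsto g_v=\tau_{u_0}^{-1}\tau_v$ is a bijection from $Q$ onto $\mathcal P_i$. Since $g_u^{-1}g_v=\tau_u^{-1}\tau_v\in\mathcal P_i$, the set $\mathcal P_i$ is a group.

**Step 3:** We show that $\mathcal P_i$ is abelian. Identify the alphabet of coordinate $i$ with $\mathcal P_i$, acting on itself by left multiplication. Relabel coordinate $j$ by $v\mapsto g_v$ and coordinate $j'$ by $\tau_{u_0}^{-1}$. The square $\circ_w$ becomes
$$x_{j'}=x_jx_i.\tag{7}$$
Now use the frame with $j$ and $j'$ exchanged. Its maps are $x\mapsto vx^{-1}$, so its set $\mathcal P$ consists of the right multiplications. By Step 2, every right multiplication is a left multiplication. Hence the group is abelian.

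Choose a zero in each alphabet, and let $G_i$ be the abelian group on $Q$ whose translations form $\mathcal P_i$.

**Step 4:** Computing $\mathcal P_j$ and $\mathcal P_{j'}$ from (7) shows that they are also the translation groups in the new labels. A bijection that conjugates one translation group onto another is an isomorphism followed by a translation. So all the relabelings in Step 3 are affine.

Take $j'>k$ to be the output of the circuit. We obtain
$$f_{j'}(x_i,x_j,w)=\alpha_w(x_i)+\alpha'_w(x_j)+c_w,$$
where $\alpha_w:G_i\to G_{j'}$ and $\alpha'_w:G_j\to G_{j'}$ are isomorphisms. Thus $f_{j'}$ is affine in $x_i$, and its linear part does not change when $x_j$ changes. Since $j$ was any other argument, the linear part is constant. This holds for every argument $i$, so $f_{j'}$ is a sum of isomorphisms plus a constant. The index $j'$ lies in only one circuit, so we can remove the constant by moving the zero of $G_{j'}$. ∎

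## 5 Necessity of Coset Codes

We now describe the optimal codes for an additive source, with the groups $G_i$ and maps $\alpha_{ij}$ fixed.

**Definition 6.** A *coset code* is a product $\prod_{i=1}^l(a_i+K_i)$, where $K_i\le G_i^n$, and where $\alpha_{ij}(K_j)=K_i$ and $a_i=f_i(a_{\mathsf J_i})$ for all $i>k$ and $j\in\mathsf J_i$.

**Theorem 2.** *Let the source be additive and let $0<\delta<1-1/q$. Take any sequence of codes achieving $\mathsf P(\delta)$, and define $A_1,\dots,A_l$ by (2).*

*(a) For every $i$, the quantities $E\,d(\hat X_i,A_i)$, $H(A_i|M_i)$ and $H(M_i|A_i)$ are $o(n)$.*

*(b) There is a list of $e^{o(n)}$ coset codes, all with $|K_i|\le e^{nR+o(n)}$, whose union contains $(A_1,\dots,A_l)$ with probability tending to one.*

**Remark 3.** A list is unavoidable. The encoder may choose among $e^{o(n)}$ good coset codes and name its choice in every description, at no cost in rate.

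*Proof.* Part (a) follows from Lemma 4(a),(b), Fano's inequality and $H(M_i)\le nR+o(n)$. We prove (b).

**Step 1:** We cover each $A_i$ by few cosets. By (a) and Markov's inequality, $A_i$ lies with probability $1-o(1)$ in a Hamming neighborhood $\mathsf A_i$, of radius $o(n)$, of the range of decoder $\{i\}$. All these sets have size at most some $L=e^{nR+o(n)}$.

Let $i$ lie in a circuit $\mathsf N$ of size $r+1$. For $\mathsf R\subset\mathsf A_i$, consider the tuples in $\prod_{j\in\mathsf N}\mathsf A_j$ that satisfy the equation of the circuit and have $i$th entry in $\mathsf R$. Let $\nu(\mathsf R)$ be their number, and let $P(\mathsf R)$ be the probability that $A_{\mathsf N}$ is one of them. Since $\nu(\mathsf A_i)\le L^r$,
$$rnR-o(n)\le H(A_{\mathsf N})\le P(\mathsf R)\ln\nu(\mathsf R)+(1-P(\mathsf R))\,r\ln L+o(n).$$
So there is a sequence $1\le\Delta_n=o(n)$, independent of $\mathsf R$, such that whenever $\nu(\mathsf R)>0$,
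$$P(\mathsf R)\ln\big(L^r/\nu(\mathsf R)\big)\le\Delta_n.\tag{8}$$

Put $\Lambda=\exp\sqrt{n\Delta_n}$, and suppose that $\nu(\mathsf R)\ge L^r/\Lambda$. We can fix $r-2$ entries other than the $i$th so that at least $L^2/\Lambda$ tuples remain. After affine changes of the other two unknowns, the equation reads $a+b=c$ in $G_i^n$, with $a\in\mathsf R$. By Fact 2, a coset of a subgroup of size at most $L$ contains at least $L/\Lambda^{c_{G_i}}$ elements of $\mathsf R$.

Start with $\mathsf R=\mathsf A_i$, and remove such cosets until $\nu(\mathsf R)<L^r/\Lambda$. This takes at most $\Lambda^{c_{G_i}}=e^{o(n)}$ steps. By (8), the remainder has $P(\mathsf R)\le\sqrt{\Delta_n/n}\to0$.

**Step 2:** We compare the subgroups at different indices. Let $\Theta$ record, for every $i$, the first removed coset that contains $A_i$, and let $K_i=K_i(\Theta)$ be its subgroup. Set $\Theta=*$ if some $A_i$ is not covered. Then $\Theta$ takes $e^{o(n)}$ values and $P(\Theta=*)\to0$.

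Let $i>k$ and $j\in\mathsf J_i$. Given $\Theta\ne*$ and $A_{\mathsf J_i\setminus\{j\}}$, the vector $\alpha_{ij}(A_j)$ is confined to a coset of $\alpha_{ij}(K_j)\cap K_i$. On the other hand, Lemma 4(b) gives $H(A_j|A_{\mathsf J_i\setminus\{j\}},\Theta)\ge nR-o(n)$. Hence the nonnegative quantity $\ln(L/|\alpha_{ij}(K_j)\cap K_i|)$ has mean $o(n)$ on $\{\Theta\ne*\}$.

Call two subgroups *close* if their intersection has index $e^{o(n)}$ in both. By Markov's inequality, we may discard values of $\Theta$ of total probability $o(1)$ so that $\alpha_{ij}(K_j)$ and $K_i$ are close, uniformly over the remaining values.

**Step 3:** Closeness is preserved by isomorphisms. It is also preserved along chains of bounded length, because
$$[K:K\cap K'']\le[K:K\cap K']\,[K':K'\cap K''].$$
Let $K_i^*$ be the intersection of the subgroups $\gamma(K_j)$, over all $j$ and all maps $\gamma:G_j\to G_i$ that are compositions of the $\alpha$'s and their inverses. The identity is included. These maps form a finite set that does not depend on $n$, and each $\gamma(K_j)$ is close to $K_i$. So $[K_i:K_i^*]=e^{o(n)}$. By construction, $\alpha_{ij}(K_j^*)=K_i^*$.

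For each retained value of $\Theta$ and each $j\le k$, split the recorded coset of $K_j$ into cosets of $K_j^*$. Each choice of these $k$ cosets determines a coset code, and these codes form the required list. ∎

## 6 Three Descriptions at Large Distortion

In this section $k=2$, $l=3$, and $X_3=X_1X_2$ in a loop $Q$. This covers every Latin square, since relabeling the alphabets does not change Hamming distortion.

### 6.1 A Converse at Every Distortion

**Theorem 3.** *Let $0<\delta<1-1/q$, and let $c\ge1$ be an integer with $\beta^{c+1}<\epsilon$. If $\mathsf P(\delta)$ is achievable, then $Q$ is nilpotent of class at most $c$.*

For example, the vector is not achievable for the symmetric group $S_3$ at any $\delta\in(0,5/6)$.

*Proof.* Let $p=\epsilon^{1/(c+1)}>\beta$, let $A=A_3$, and let $\pi_r:Q\to Q/\zeta_r$ be the quotient map. We prove by induction on $r\le c$ that
$$H(\pi_r(A)\,|\,A[\mathsf S^c])=o(n)\quad\text{when $\mathsf S$ is $p^{c+1-r}$-random}.\tag{9}$$
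The case $r=0$ is Lemma 4(d).

Assume (9) for some $r<c$. Given $A_2$, the vectors $\pi_r(A_1)$ and $\pi_r(A_3)$ determine each other, as do $A_1[\mathsf S^c]$ and $A_3[\mathsf S^c]$. Since $I(A_1;A_2)=o(n)$, statement (9) holds for $A_1$ as well. It holds for $A_2$ by symmetry.

The two frames at index 3 are $x\circ v=x/v$ and $x\star v=v\backslash x$. Apply Lemma 5 in both orders, with densities $p^{c-r}$ and $p$. At all but $o(n)$ positions on average, the pair $(x,x')=(A[t],A'[t])$ is $\pi_r$-tame for both $(\circ,\star)$ and $(\star,\circ)$.

Take such a pair, put $z=x'/x$, and write $\equiv$ for equality modulo $\zeta_r$. For any $a,b\in Q$, substitute
$$v=x,\quad y=u=ab,\quad y'=z(ab),\quad \tilde u=a,\quad \tilde v=x/b$$
in Definition 5. This shows that $a\backslash(z(ab))$ is independent of $a$ modulo $\zeta_r$. Comparing with $a=1$ gives
$$z(ab)\equiv a(zb).$$
Taking $b=1$ gives $za\equiv az$, and hence $x\backslash x'\equiv z$. The mirror argument for $(\star,\circ)$ now gives $(ab)z\equiv(az)b$. Together these relations yield
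$$(za)b\equiv(az)b\equiv(ab)z\equiv z(ab)\equiv a(zb)\equiv a(bz).$$
So $z\in\zeta_{r+1}$, and $\pi_{r+1}(x')=\pi_{r+1}(x)$. By Fano's inequality,
$$H(\pi_{r+1}(A)\,|\,A[\mathsf S^c],O,\tilde O)=H(\pi_{r+1}(A')\,|\,A,O,\tilde O)=o(n).$$
By (5), we may drop $(O,\tilde O)$ from the conditioning. This proves (9) for $r+1$.

Finally, take $r=c$ in (9), so that $\mathsf S$ is $p$-random. Then $H(A[\mathsf S_0]\,|\,A[\mathsf S^c])\le(p-\beta)n\ln|\zeta_c|+o(n)$. Comparison with (3) gives $|\zeta_c|=q$. ∎

### 6.2 Non-Additive Examples

**Theorem 4.** *For every $c\ge2$ there are a finite nilpotent group of class $c$ and a distortion $0<\delta<1-1/q$ for which $\mathsf P(\delta)$ is achievable. There are also a non-associative loop and a distortion in this range for which it is achievable.*

A loop that becomes a group under relabeling is isomorphic to that group [21]. Hence none of these sources is additive.

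The proof is in Appendix B. It uses the multiplicative property of algebraic geometry codes, familiar from secret sharing [23], to build matched subgroups that are also closed under a nonlinear operation.

## 7 Conclusion

For Latin sources with Hamming distortion $0<\delta\le1/25$, we determined exactly when $\mathsf P(\delta)$ is achievable, for any number of descriptions. The functions must be sums in abelian groups, and every sequence of codes achieving the vector is essentially a subexponential union of coset codes. Thus the structure used in the basic example of [1] is forced by the rate and distortion constraints. At larger distortions, with three descriptions, non-abelian nilpotent loops can occur and non-nilpotent loops cannot.

We do not claim that the constant $1/25$ is best possible. The size of the rate loss for non-additive sources remains open, as does an exact classification at large distortion.

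## Appendix A: Proofs for Section 4

### A.1 Proof of Lemma 1

We have
$$-\ln T^n(x|b)=nh+(d(x,b)-n\delta)\ln\frac{(1-\delta)(q-1)}{\delta},$$
and the logarithm on the right is positive. So the conditional divergence of the law of $X_{\mathsf J}$ given $Y$ from $\prod_jT^n(\cdot|B_j)$ is at most $|\mathsf J|nh-H(X_{\mathsf J}|Y)+o(n)$. It is therefore $o(n)$. Apply Fact 1 for each value of $Y$, and then Jensen's inequality, to obtain the coupling.

Under $T$, no argument of $f_i$ is replaced with probability $\theta^{|\mathsf J_i|}$. If some argument is replaced, then the value of $f_i$ is uniform, because $f_i$ is Latin. This gives (1). ∎

### A.2 Proof of Lemma 2

We have $\ln|G^n/K|\ge H(Z\bmod K)=nh-o(n)$, so $\ln|K|=nR+o(n)$. Let $B$ be uniform on $K$ and independent of $Z$. Then
$$H(B+Z)=\ln|K|+H(Z\bmod K)=n\ln q-o(n).$$
By Fact 1, $B+Z$ can be coupled with a uniform vector at expected distance $o(n)$. Since $E\,d(B+Z,B)=n\delta$, the claim follows. ∎

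### A.3 Proof of Lemma 3

The channel with the same $\theta$ on $u$ letters has capacity
$$\psi(u)=\frac{\epsilon+\theta u}{u}\ln(\epsilon+\theta u)+\Big(1-\frac1u\Big)\epsilon\ln\epsilon .$$
Here $\psi(1)=0$, and $u\psi'(u)=\theta-\frac\epsilon u\ln(1+\theta u/\epsilon)$ is increasing. So $\psi$ is convex in $\ln u$, and $\psi(u)\le R\ln u/\ln q$ for $1\le u\le q$. For a subgroup $G'\le G_i$, taking $u=q/|G'|$ gives
$$H(Z[1]\,|\,Z[1]\bmod G')\le h\,\frac{\ln|G'|}{\ln q}.\tag{10}$$

Fix $\xi>0$. Let $\mathbf H$ have $m=\lceil n(h/\ln q+\xi)\rceil$ rows, with independent entries uniform modulo $q$. Fix a strongly typical $z$. By (10), at most $|G'|^{nh/\ln q}e^{o(n)}$ typical vectors $z'$ satisfy $z'-z\in G'^n$. If the letters of $z'-z$ generate $G'$, then $\mathbf H(z'-z)$ is uniform on $G'^m$.

A union bound over the nonzero subgroups $G'$ shows that $Z$ can be recovered from $\mathbf HZ$ with vanishing average error probability. Hence one matrix works for all $l$ groups. Also $|G_i^n/K_i|\le q^m$. Apply Fano's inequality, and let $\xi\to0$ slowly. ∎

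### A.4 Proof of Lemma 4

**Step 1: Part (a).** For $j\le k$, the point-to-point converse gives $H(X_j|A_j)\le nh+o(n)$. Hence $I(X_j;M_j)\ge nR-o(n)$ and $H(M_j|X_j)=o(n)$.

Fix $i>k$, put $\mathsf J=\mathsf J_i$, and let $j\in\mathsf J$. Decoder $\mathsf N_i\setminus\{j\}$ receives $|\mathsf J|$ descriptions, so Lemma 1 applies to its output. The coupling and Fano's inequality give $H(X_j|M_{\mathsf J\setminus\{j\}},M_i)\le nh+o(n)$. Independence of the components, together with $H(M_{j'}|X_{j'})=o(n)$, gives $H(X_j|M_{\mathsf J\setminus\{j\}})\ge n\ln q-o(n)$. Therefore $I(X_j;M_i|M_{\mathsf J\setminus\{j\}})\ge nR-o(n)$, and so
$$H(M_i|M_{\mathsf J},X_j)=o(n).$$
For distinct $j,j'\in\mathsf J$, we also have
$$I(X_j;X_{j'}|M_{\mathsf J})\le\sum_{r\in\mathsf J}H(X_r|M_{\mathsf J})-H(X_{\mathsf J}|M_{\mathsf J})=o(n).$$
It follows that
$$H(M_i|M_{\mathsf J})\le H(M_i|M_{\mathsf J},X_j)+H(M_i|M_{\mathsf J},X_{j'})+I(X_j;X_{j'}|M_{\mathsf J})=o(n).$$
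Thus Lemma 1 applies with $Y=(M_{\mathsf J},M_i)$ and $B_j=A_j$. Equation (1) and the constraint at decoder $\{i\}$ give $E\,d(A_i,\hat X_i)=o(n)$.

**Step 2: Parts (b) and (c).** By (a), $H(A_i)\le nR+o(n)$ for all $i$. Also $H(A_{\mathsf J})\ge I(X_{\mathsf J};A_{\mathsf J})\ge|\mathsf J|nR-o(n)$. Any $|\mathsf J|$ vectors of the circuit determine $A_{\mathsf J}$, so (b) follows by subadditivity.

For (c), let $Y$ consist of the vectors of the circuit other than $A_i$ and $A_j$. Given $Y$, these two vectors determine each other letter by letter. By (b), each has mutual information $o(n)$ with $Y$. This proves (c).

**Step 3: Part (d).** By (c), it suffices to prove (d) and (e) for $A=A_j$ with $j\le k$. Let $B$ be the output of $T^n$ with input $A$. By Lemma 1, $H(B)=n\ln q-o(n)$. Hence $H(A|B)=H(A)+nh-H(B)=o(n)$. The vector $B$ can be generated from $(\mathsf S,A[\mathsf S^c])$ when $\mathsf S$ is $p$-random with $p\le\epsilon$. Data processing gives (d).

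**Step 4: Part (e).** Let $\varphi(x)=x\ln x-x+1$ and $\eta=1-\beta=\varphi(1-\theta)$. Note that $\eta=\sum_{r\ge2}\theta^r/(r(r-1))<\theta^2$. For $x\ge-1$, put
$$F(x)=\varphi(1+\theta x)-\eta\,\varphi(1+x).$$
Then $F(-1)=F(0)=F'(0)=0$. The sign of $F''(x)$ is that of $\theta^2-\eta+\theta(\theta-\eta)x$. So $F$ is concave up to a point $x_0\in(-1,0)$ and convex after it. It is therefore nonnegative on $[x_0,\infty)$, and then also on $[-1,x_0]$.

A distribution $P$ on $Q$ satisfies $\ln q-H(P)=q^{-1}\sum_a\varphi(qP(a))$. Thus $F\ge0$ gives
$$\ln q-H(B[t]\,|\,Y)\ge\eta\,\big(\ln q-H(A[t]\,|\,Y)\big)$$
whenever $Y\leftrightarrow A[t]\leftrightarrow B[t]$ is a Markov chain. For a tuple $Y$ of $r$ letters, write $\Delta(Y)=r\ln q-H(Y)$. The last inequality becomes
$$\Delta(Y,B[t])\ge(1-\eta)\Delta(Y)+\eta\,\Delta(Y,A[t]).$$
Apply this at $t=1,\dots,n$ in turn. The result is $\Delta(B)\ge E\,\Delta(A[\mathsf S^c])$ for a $\beta$-random set $\mathsf S$. Since $\Delta(B)=o(n)$, part (e) follows. ∎

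## Appendix B: Proofs for Section 6

### B.1 Two Inequalities for Random Sets

For a linear code $\mathcal C$, let $\rho_{\mathcal C}(p)$ be the expected rank of a $p$-random set of columns of its generator matrix. Write $E_p$ for expectation over a $p$-random set. Part (b) below is an elementary form of an inequality of Samorodnitsky [20].

**Lemma 6.** *(a) $\rho_{\mathcal C\otimes\mathcal C'}(pp')\ge\rho_{\mathcal C}(p)\,\rho_{\mathcal C'}(p')$.*

*(b) Let a set function $F$ satisfy $0\le F(\mathsf S\cup\{t\})-F(\mathsf S)\le L$. If $1-p+pe^L\le e^{p'L}$, then $\ln E_pe^F\le E_{p'}F$.*

*Proof.* (a) Suppose that a block of columns is included as a whole with probability $p$, independently of the other columns. Including its columns independently with probability $p$ cannot lower the expected rank. Indeed, the rank gained by a column over its selected predecessors is at least its gain over all its predecessors.

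Start with the product $\mathsf S\times\mathsf S'$ of a $p$-random set and an independent $p'$-random set. Its expected rank is the right side of (a). Given $\mathsf S$, make the replacement for each block $\mathsf S\times\{t'\}$. We obtain the part of an independent $p'$-random subset of the grid that lies in the rows $\mathsf S$. Given that subset, make the replacement in each row. The result is $pp'$-random.

(b) By convexity, $\ln(1-p+pe^x)\le p'x$ on $[0,L]$. This proves the claim for one coordinate. Averaging $F$ over one coordinate preserves the hypothesis, so the general case follows by induction. ∎

### B.2 Proof of Theorem 4

**Step 1: The alphabet.** Let $\mathbb F$ be a finite field, and give the coordinates of $U=\mathbb F^r$ integer weights $1\le\omega_j\le\omega$. Consider an operation
$$(x\cdot y)_j=x_j+y_j+\phi_j(x,y),$$
where $\phi_j$ is a polynomial in the earlier coordinates of $x$ and $y$, of weighted degree at most $\omega_j$. This operation is a Latin square. We use two instances.

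- The unitriangular $(c+1)\times(c+1)$ matrices, where entry $(a,b)$ has weight $b-a$. They form a group of class $c$.
- The loop $(x_1+y_1,\ x_2+y_2+x_1y_1^2)$ in odd characteristic, with weights $1$ and $3$. The second coordinates of $(x\cdot y)\cdot z$ and $x\cdot(y\cdot z)$ differ by $2x_1y_1z_1$, so it is not associative.

Choose $|\mathbb F|$ to be an odd square with $\sqrt{|\mathbb F|}\ge18\omega^2+1$. Let $Q=U\times\mathbb F^s$, with the operation above on the first factor and addition on the second. The integer $s$ is chosen in Step 3.

We construct matched subgroups of the additive group of $Q^n$ that are closed under the loop operation. Lemma 2 and the scheme of Section 4.2, with the same codebook for all three descriptions, then achieve $\mathsf P(\delta)$. By concatenation, an unbounded set of blocklengths is enough.

**Step 2: A closed code on $U$.** Over a field of square order there are curves of genus $g\to\infty$ with $(\sqrt{|\mathbb F|}-1-o(1))g$ rational points [22]. Fix one point $P_\infty$, and let $n_0\ge17\omega^2g$ be the number of the others. Put $b=\lfloor n_0/(4\omega^2)\rfloor$. For $1\le a\le\omega$, let $\mathcal C_a$ be the code obtained by evaluating the Riemann–Roch space $\mathcal L(abP_\infty)$ at these $n_0$ points.

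These codes are nested. For $a+a'\le\omega$, the letterwise product of words from $\mathcal C_a$ and $\mathcal C_{a'}$ lies in $\mathcal C_{a+a'}$. By the Riemann–Roch theorem, any $b-2g$ columns of $\mathcal C_a$ are independent, and $b-2g\ge9n_0/(68\omega^2)-1$. Any set of more than $n_0/(4\omega)$ columns has full rank, since a nonzero function in the space has at most $\omega b$ zeros.

Put $\kappa=1/(8\omega^2)$ and $\lambda=1/(3\omega)$, so that $\lambda^2<\kappa$. With probability tending to one, a $\kappa$-random set of columns is independent and a $\lambda$-random set has full rank.

For a fixed integer $D$, let $n=n_0^D$ and
$$K_U=\prod_{j=1}^r\mathcal C_{\omega_j}^{\otimes D}\subset U^n .$$
Tensor powers preserve the nesting and the product property. So $K_U$ is closed under both addition and the operation of $U$.

Let $e^{F_1(\mathsf S)}$ be the number of additive characters of $U^n$ that are trivial on $K_U$ and supported in $\mathsf S$. Let $e^{F_2(\mathsf S)}$ be the number of words of $K_U$ supported in $\mathsf S$. Writing $\mathrm{rk}_j$ for column rank in the $j$th factor,
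$$F_1(\mathsf S)=\ln|\mathbb F|\sum_j\big(|\mathsf S|-\mathrm{rk}_j\mathsf S\big),\qquad F_2(\mathsf S)=\ln|\mathbb F|\sum_j\big(\mathrm{rk}_j[1,n]-\mathrm{rk}_j\mathsf S^c\big).$$
Both functions have increments in $[0,L]$, where $L=\ln|U|\ge1$. Lemma 6(a) gives
$$E_{\kappa^D}F_1=o(n),\qquad E_{1-\lambda^D}F_2=o(n).\tag{11}$$

**Step 3: The distortion.** Put $\theta=4L\lambda^D$. Since $\lambda^2<\kappa$, we can fix $D$ so large that $\theta<1$ and $\theta^2|U|\le\kappa^D$. Then fix $s$ so that $q\ge16/\theta^2$, and let $\delta=(1-\theta)(1-1/q)$. Write the noise as $Z=(Z_U,Z_{\mathbb F})$, and let $\sigma=Z_U\bmod K_U$.

**Step 4: Covering.** A character $\chi$ that is nontrivial at $|\chi|$ positions satisfies $E\chi(Z_U)=\theta^{|\chi|}$. By Jensen's inequality and Parseval's identity,
$$\ln|U^n/K_U|-H(\sigma)\le\ln\sum_{\chi\in K_U^\perp}\theta^{2|\chi|}=\ln E_{\theta^2}e^{F_1}=o(n).\tag{12}$$
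The last step uses Lemma 6(b), (11), and $1+\theta^2|U|\le e^{\kappa^DL}$.

**Step 5: Packing.** The Bhattacharyya coefficient of two distinct inputs of $T$ is at most $\epsilon+2/\sqrt q\le p$, where $p=1-\theta/2$. Let $P$ be the law of $Z$. With sums over $x\in K_U\times\{0\}$,
$$H(Z|\sigma,Z_{\mathbb F})=E\ln\sum_x\frac{P(Z+x)}{P(Z)}\le2\ln E\sum_x\sqrt{\frac{P(Z+x)}{P(Z)}}\le2\ln E_pe^{F_2}.$$
Also $1-p+pe^L\le e^{L-\theta/4}=e^{(1-\lambda^D)L}$. So Lemma 6(b) and (11) give
$$H(Z|\sigma,Z_{\mathbb F})=o(n).\tag{13}$$

**Step 6: Completion.** Take $m$ independent blocks, with $m$ large. Linear codes achieve the Slepian–Wolf rate with side information at the decoder [24]. So there is a linear map $\Psi$ on $(\mathbb F^{sn})^m$, taking at most $\exp\big(m(H(Z_{\mathbb F}|\sigma)+1)\big)$ values, such that
$$H(Z_{\mathbb F}^m\,|\,\Psi Z_{\mathbb F}^m,\sigma^m)\le m.$$
Let $K=K_U^m\times\ker\Psi$. It is an additive subgroup of $Q^{nm}$, and it is closed under the loop operation. By (12) and $H(Z_{\mathbb F}|\sigma)\le nh-H(\sigma)$,
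$$\ln|Q^{nm}/K|\le m(nh+o(n)).$$
By (13), $H(Z^m\,|\,Z^m\bmod K)=m\cdot o(n)$. Hence these subgroups are matched. ∎
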